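# How Large Is the Action Gap in Karma Economies? A Log-Log Law for Equilibrium Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma economies allocate a scarce resource through repeated auctions in an artificial currency. A recent learning guarantee for an agent who joins such an economy assumes a positive equilibrium action gap $\delta$ and a population at least of order $1/\delta$. This paper asks how large $\delta$ can be. First, we prove that in every Stationary Nash Equilibrium (SNE) of every pay-bid-to-society economy with positive urgencies, an agent holding $k$ tokens bids $\log_2\log k+O(1)$. We deduce that $\delta\le\alpha^{(1-o(1))K/\log_2\log K}$, where $K$ is the karma cap and $\alpha$ the discount factor, and we construct equilibria that attain this rate. Second, we bound the tail of the karma distribution. Without a cap, the fraction of agents holding at least $k$ tokens is $\exp(-k^{\theta(k)})$, where $\theta(k)$ has lower limit $2$ and upper limit $3$. No uniqueness, stability, monotonicity or concavity is assumed.

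## 1 Introduction

In a Karma economy [1, 2], randomly paired agents bid tokens for a resource. The winner pays its bid, and the proceeds are shared by the population. Such economies are modeled as Dynamic Population Games (DPGs) [3]. This framework gives existence results and algorithms, while the shape of the equilibria is mostly known from computation.

Cederle, Bolognani and Susto [4] study a novel agent who enters a Karma DPG at equilibrium and learns with Deep Q-Networks. Their Theorem 4.1 assumes that, at every state, the best bid beats the second best by at least $\delta>0$. It also assumes a population of size $N>2C_{MF}/\delta$, where $C_{MF}$ is a sensitivity constant. They regard the gap assumption as mild. The gap is not a primitive, however: it depends on the bids of the population, which depend in turn on the value of a token. We therefore ask: *how large an action gap can a Karma equilibrium have?* Answering this requires finding out what rich agents bid and how rare they are. Our contributions are the following.

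- We determine the bid of a rich agent up to an additive constant, in all equilibria. This gives the exponential order of the action gap at almost every large balance, and an upper bound on $\delta$. A matching construction shows that the bound is sharp, including the leading constant in the exponent.
- We bound the karma tail from both sides, with optimal powers of $k$. We also show that the two performance metrics of [4], the value gap and the Wasserstein policy distance, can disagree by an arbitrary amount.

The leading terms depend neither on the urgency process nor on the karma supply. In this sense they are properties of the mechanism itself.

## 2 Related Works

**Action gaps in learning.** The role of action gaps in approximate reinforcement learning was developed by Farahmand [5] and Bellemare et al. [6]. Guo et al. [7] use them in mean field games, and [4], the closest work to ours, brings them to Karma economies. These works do not determine the gap that a Karma equilibrium produces. Our construction of strict equilibria borrows Harsanyi's idea of purification by payoff noise [8]. To obtain a quantitative gap, we select a finitely supported noise law within the fixed-point argument.

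**Token economies and wealth tails.** Elokda et al. [2] treat existence of Karma equilibria and explore their shape numerically, as does the recent capped model of [9]. Stationary distributions are known for scrip systems with threshold strategies [10] and for mechanical exchange rules [11], where agents do not choose prices. Stachurski and Toda [12] relate wealth tails to income tails in savings models. We know of no earlier asymptotics for equilibrium bids, gaps or wealth in Karma DPGs. Our level-by-level argument resembles the layered induction of Azar et al. [13]. There, a tail probability is squared at each level. Here, its logarithm is.

## 3 Preliminaries

**Karma economies.** An agent has state $(u,k)$. Its urgency state $u$ follows an exogenous Markov chain $\phi$ on a finite set $\mathcal U$. We also write $u$ for the value of the resource in that state, and different states may have equal values. The balance $k$ is an integer with $0\le k\le K$, where $K=\infty$ is allowed. The mean balance is $\bar k<K$.

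A policy $\pi$ draws a bid $a\in\{0,\dots,k\}$. Together with a state distribution $\mu$, it induces a bid distribution $\nu$. Let $\mu_j$ be the mass of balance $j$, and put
$$F(a)=\sum_{b\ge a}\nu(b),\qquad G(k)=\sum_{j\ge k}\mu_j .$$
The opponent's bid is drawn from $\nu$, the higher bid wins, and ties are broken fairly. Thus bid $a$ loses with probability $\ell(a)=(F(a)+F(a+1))/2$ and wins with probability $\gamma(a)=1-\ell(a)$. A win earns $u$, and rewards are discounted by $\alpha$. The next balance is
$$k^+=\min\{K,\;k-a\mathbf 1_{\rm win}+D\},\tag{1}$$
where the independent dividend $D\in\{\lfloor d\rfloor,\lceil d\rceil\}$ has mean $d$.

The number $d$ is chosen to preserve mean karma. For $K=\infty$ it equals the mean payment $\bar p=\sum_a a\,\nu(a)\gamma(a)$. For finite $K$ the overflow is also redistributed, so $d\ge\bar p$. Overflow is left unspecified in [4], and our convention is in the spirit of [9]. The results also cover the convention of discarding overflow, because stationarity then forces the overflow to be zero.

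**Definition 3.1 (SNE [3]).** A pair $(\mu,\pi)$ with mean karma $\bar k$ is an SNE if $\mu$ is stationary under $\pi$ and, at every state, $\pi$ uses only maximizers of the optimal Q-function $Q^*$ against $(\nu,d)$.

**Action gaps.** For $k\ge1$, let $g(u,k)$ be the difference between the two largest of the numbers $Q^*(u,k,a)$, $0\le a\le k$. Put $\delta=\inf g$. Assumption 4.1 of [4] is that $\delta>0$.

## 4 Bids and Action Gaps in a Karma Economy at Equilibrium

We make one standing assumption, which holds in both instances studied in [4].

**Assumption 4.1.** We have $0<\alpha<1$ and $\bar k>0$, and all urgency values lie in $[u_-,u_+]$ with $u_->0$.

Positive constants $c,C$ may change from line to line and depend only on $(\alpha,\bar k,u_-,u_+)$. "Large" means larger than such a constant, and $K$ is large throughout. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ are uniform over $K$, $\mathcal U$, $\phi$ and the SNE. Equilibria exist for finite and infinite $K$ (Appendix A.4). With $\log$ the natural logarithm, define
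$$\beta(k)=\log_2\log k,\qquad h(k)=\frac{k\log(1/\alpha)}{\beta(k)}.\tag{2}$$

We begin with a lemma showing that high bids are triply exponentially rare. All proofs are in the appendix.

**Lemma 4.1.** *In every SNE, $F(a)\le\exp(-\exp(c2^a))$ for all large $a$. Moreover, $F(a)\ge\exp(-\exp(C2^a))$ whenever $\exp(C2^a)\le K$.*

**Theorem 4.1.** *Every SNE has the following properties.*

*(a) For large $k\le K$, every optimal bid at $(u,k)$ equals $\log_2\log k+O(1)$.*

*(b) As $k\to\infty$, $g(u,k)\le e^{-(1-o(1))h(k)}$. Hence $\delta=0$ if $K=\infty$, and otherwise*
$$\delta\le\alpha^{(1-o(1))K/\log_2\log K}.$$

*(c) For each $\eta>0$ there is $n_\eta$ such that the following holds for all integers $n_\eta\le n\le K$. At all but $\eta n$ of the balances $k\le n$, the optimal bid is unique and independent of $u$, and $g(u,k)\ge e^{-(1+\eta)h(k)}$ for all $u$.*

The following heuristic explains the law. Write $\Lambda_a\approx\log(1/F(a))$. Raising a bid from $a$ to $a+1$ gains about $e^{-\Lambda_a}$. It costs one token, which is missed only when the agent runs out of karma and is therefore worth about $\alpha^{k/a}$. So the bid $a+1$ appears at balances near $a\Lambda_a$. Ignoring factors of $a$, reaching such a balance takes about $\Lambda_a$ losses, each of probability $e^{-\Theta(\Lambda_a)}$. This gives $\Lambda_{a+1}\approx\Lambda_a^2$.

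The main difficulty is to bound the value of a single token from below. An extra token helps only if it eventually makes or breaks a tie, and the support of $\nu$ may have holes. Appendix A.2 addresses this.

The exceptional balances in (c) could make $\delta$ much smaller than the bound in (b). The next theorem shows that this can be avoided.

**Theorem 4.2.** *Fix $(\mathcal U,\phi,\alpha,\bar k)$ with $\bar k<2$, and fix $\zeta\in(0,1]$. For every large finite $K$ there is a finitely supported law $\rho$ on $[0,\zeta]$ with the following property. If i.i.d. noise with law $\rho$, observed before bidding, is added to the urgency values, then the resulting Karma economy has an SNE with*
$$\delta=\alpha^{(1+o(1))K/\log_2\log K}.$$
*Here $o(1)$ may also depend on $|\mathcal U|$ and $\zeta$.*

The constant $C_{MF}$ of [4] is at least the largest change that the mean field can cause in a reward. That change is at least $u_-/2$, as one sees by bidding $0$ against populations that bid $0$ and $1$. The hypothesis $N>2C_{MF}/\delta$ therefore requires
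$$N\ge e^{(1-o(1))h(K)}$$
in every equilibrium, which is nearly exponential in the cap.

## 5 Consequences for Karma Caps and Novel Agents

The same estimates describe the upper tail of the karma distribution.

**Theorem 5.1.** *In every SNE and for all large $k\le K$,*
$$e^{-Ck^3}\le G(k)\le e^{-ck^2/\beta(k)}.$$
*If $K=\infty$, then*
$$\liminf_{k\to\infty}\frac{\log\log(1/G(k))}{\log k}=2,\qquad \limsup_{k\to\infty}\frac{\log\log(1/G(k))}{\log k}=3.$$

The exponent oscillates because each increase of the bid makes further losses, and hence further saving, far less likely. For a designer, a cap of size $(\log N)^{1/2+o(1)}$ already suffices to make it unlikely that any of $N$ agents drawn from $\mu$ is at the cap. The population hypothesis of [4] forces $K\le(\log N)^{1+o(1)}$.

We next consider a novel agent. Let $\mathcal W(\hat\pi,\pi)$ be the metric of [4], namely the Wasserstein-1 distance between the two bid laws, averaged uniformly over states.

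**Corollary 5.1.** *For large $T$ there is an integer $B_T=\log_2\log\log T+O(1)$ such that, in every SNE:*

*(a) with probability at least $1-1/T$, all opposing bids in $T$ rounds are below $B_T$;*

*(b) lowering every bid of $\pi$ above $B_T$ to $B_T$ loses at most $1/T$ in value, from every state;*

*(c) if $K<\infty$, every policy $\hat\pi$ with bids at most $B_T$ has $\mathcal W(\hat\pi,\pi)\ge\beta(K)-B_T-C$.*

Thus, for fixed $T$ and growing $K$, a policy can be $1/T$-optimal everywhere while its distance from the equilibrium policy diverges.

**Discussion and Limitations.** The results are asymptotic, and the constants are too large to give numerical information at $K=40$, the cap used in [4]. They restrict the hypotheses of the learning theorem of [4] and do not refute its conclusion. Sharpness for the minimum gap $\delta$ is proved for $\bar k<2$ and after a perturbation, whereas Theorem 4.1(c) needs neither condition. The proofs use integer bids and positive urgencies.

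## 6 Conclusions

Rich agents in a pay-bid-to-society economy bid about $\log_2\log k$, whatever their urgency. Their balances last for about $k/\log_2\log k$ rounds, and discounting over that time sets the action gap. Zero urgencies and other payment rules are natural next cases.

**Broader Impact.** This work is theoretical. It suggests judging learned bidding policies by their value, since the exact equilibrium bids of rich agents have almost no effect on it.

## A Appendix

The proofs appear in the following order:

- **A.1:** Bellman equation and first estimates
- **A.2:** The value of one token
- **A.3:** Derivations for Lemma 4.1 and Theorem 4.1
- **A.4:** Derivation for Theorem 4.2, and existence
- **A.5:** Derivations for Theorem 5.1 and Corollary 5.1

### A.1 Bellman equation and first estimates

Fix an SNE. Put $M=u_+/(1-\alpha)$, $A=M/u_-$ and $m=\lceil\bar k\rceil$. Let $R(u,k)\in[0,M]$ be the least expected discounted urgency forfeited through losses, with $R(u,k)=R(u,K)$ for $k>K$. For $k\le K$ we have $R(u,k)=\min_{a\le k}J(u,k,a)$, where
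$$J(u,k,a)=\ell(a)\big(u+H(u,k)\big)+\gamma(a)H(u,k-a),\qquad H(u,j)=\alpha\,\mathbb E R(u^+,j+D).\tag{3}$$
Since $Q^*+J$ depends only on $u$, optimal bids and gaps can be read from $J$. Value iteration shows that $R$ and $H$ are nonincreasing in the balance. Also $u+H\le M$, and
$$F(a)/2\le\ell(a)\le F(a)\le G(a)\le\bar k/a.\tag{4}$$

Let $\varepsilon(k)$ be the supremum of $\ell(a)$ over all optimal bids at balances at least $k$, and $0$ if $k>K$. Any bid $B\ge1$ can be repeated for $\lfloor k/B\rfloor$ rounds, and an optimal bid satisfies $u_-\ell(a)\le R$. Therefore, for $k\le K$,
$$u_-\varepsilon(k)\le\max_uR(u,k)\le M\big(F(B)+\alpha^{\lfloor k/B\rfloor}\big).\tag{5}$$
Taking $B=\lceil\sqrt k\rceil$ shows that $R(u,k)$ and $\varepsilon(k)$ are at most $C/\sqrt k$.

**The dividend satisfies $c\le d\le\bar k$.** By (1), $\bar k\ge\mathbb E\min\{K,D\}=\min\{K,d\}$. Hence $d\le\bar k$ and $D\le m$.

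For the lower bound, suppose $d\le1/4$. Since $2\bar p$ is the expected maximum of two independent bids, $F(1)\le2d\le1/2$. An agent with $k\ge1$ can bid $1$ once and $0$ afterwards. This beats always bidding $0$ by at least $u_-\nu(0)/2\ge u_-/4$. By stationarity, the $\mu$-average advantage of $\pi$ over always bidding $0$ is at most $MF(1)$. Hence $G(1)\le8Ad$.

Choose a constant $j_0\ge1$ with $\varepsilon(j_0)\le1/4$. Since $\ell(0)\ge1/2$, bids at balances $j\ge j_0$ are positive. The upward flow across the cut between $j$ and $j+1$ is then at most $\mu_j/16$, and the downward flow is at least $9\mu_{j+1}/16$. The two flows are equal, so $\mu_{j+1}\le\mu_j/9$. Thus $\bar k\le CG(1)\le Cd$, as required.

**Lower bounds on tails.** For $a\ge0$ and $1\le n\le K$,
$$G(n)+nF(a+1)\ge(cF(a))^n.\tag{6}$$
To see this, start an agent from $\mu$. In each round, given the past, it has probability at least $\min\{1,d\}F(a)/2$ of either bidding above $a$, or losing and receiving $D\ge1$. If this happens in $n$ consecutive rounds, then one of those $n$ bids exceeds $a$ or the final balance is at least $n$. Stationarity and a union bound give (6).

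Put $\Lambda_a=1-\log F(a)\in[1,\infty]$. For finite $\Lambda_a$, let $n_a=\lceil C_0(a+1)\Lambda_a\rceil$, with the constant $C_0\ge1$ chosen so that $A\alpha^{\lfloor n_a/(a+1)\rfloor}\le F(a)/8$. Then
$$F(a+1)\le\frac{F(a)}{8A}\quad\Longrightarrow\quad\text{all optimal bids at balances}\ge n_a\text{ exceed }a,\tag{7}$$
because (5) with $B=a+1$ gives $\varepsilon(n_a)\le F(a)/4<\ell(a)$.

Suppose $n_a\le K$. If the premise of (7) holds, then $G(n_a)\le F(a+1)$, and (6) gives $(n_a+1)F(a+1)\ge(cF(a))^{n_a}$. If it fails, then $\Lambda_{a+1}\le\Lambda_a+\log(8A)$. In both cases,
$$\Lambda_{a+1}\le C(a+1)\Lambda_a^2.\tag{8}$$
Take $C\ge2C_0$ here, and define $x_0=1$ and $x_{a+1}=C(a+1)x_a^2$. Then $\log x_a\le C_12^a$ for a constant $C_1$. By induction, $\Lambda_a\le x_a$ whenever $x_a\le K$, since $\Lambda_a\le x_a$ implies $n_a\le x_{a+1}$. Thus
$$\Lambda_a\le\exp(C_12^a)\quad\text{whenever }\exp(C_12^a)\le K.\tag{9}$$
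In particular, for each fixed $a$, $F(a)$ is bounded below by a positive constant once $K$ is large.

**An upper bound on tails.** By (5) and (9), there is a constant $k_0\ge m$ such that at all balances $k\ge k_0$ we have $R\le u_-/4$, and every optimal bid has $a\ge m+1$ and $\gamma(a)\ge1/2$. At these balances, a win strictly lowers the balance.

Let $k\ge k_0$ and $j\ge k+m$. To cross from below $j$ to at least $j$, an agent must start in $[j-m,j-1]$ and lose. An agent at $j$ crosses downward with probability at least $1/2$. Hence $\mu_j\le2\varepsilon(k)\sum_{i=j-m}^{j-1}\mu_i$. Summing over $j$ gives $G(k+m)\le2m\varepsilon(k)G(k)$, and iterating gives
$$G(2k)\le\big(2m\varepsilon(k)\big)^{\lfloor k/m\rfloor}\qquad(k\ge k_0).\tag{10}$$
Consequently $G(k)\le e^{-ck\log k}$ for large $k$, and $\Lambda_a/a\to\infty$ uniformly.

### A.2 The value of one token

Define
$$\lambda(u,k)=R(u,k)-R(u,k+1),\qquad \tilde\lambda(u,j)=H(u,j)-H(u,j+1)=\alpha\,\mathbb E\lambda(u^+,j+D).$$

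**Lemma A.1.** *For all $u$ and all $k<K$, $\lambda(u,k)\ge c(\alpha/2)^k$.*

*Proof.* We suppress $u$ when it is fixed.

*Step 1: comparisons.* For $a<b\le k$ and $w=\ell(a)-\ell(b)$, equation (3) gives
$$J(k,b)-J(k,a)=\gamma(b)\big(H(k-b)-H(k-a)\big)-w\big(u+H(k)-H(k-a)\big).$$
Since $H$ is nonincreasing,
$$J(k,b)-J(k,a)\ge\gamma(b)\big(H(k-b)-H(k-a)\big)-u_+w.\tag{11}$$
If $a$ is optimal at $(u,k)$, then
$$\lambda(k)\ge\ell(a)\tilde\lambda(k)+\gamma(a)\tilde\lambda(k-a)\qquad(k<K),\tag{12}$$
$$\lambda(k)\ge u_-\nu(a)/4\qquad(k_0\le k<K),\tag{13}$$
$$\gamma(a)\tilde\lambda(k-a)\le u_+\big(\nu(a-1)+\nu(a)\big)/2\qquad(k_0\le k\le K).\tag{14}$$
For (12), bid $a$ at balance $k+1$. For (13), bid $a+1$ there, which gives $\lambda(k)\ge(\ell(a)-\ell(a+1))(u-H(k-a))$, and use $H(k-a)\le2R(k)\le u_-/2$. For (14), apply (11) to the bids $a-1$ and $a$.

Let the *winning chain* be the state process that follows $\pi$ and is declared the winner in every round. At balances at least $k_0$, its balance strictly decreases. Each such transition has at least half the same probability in the true process. By (12), for $k_0\le k<K$ the value of $\lambda$ is at least $\alpha/2$ times its expected next value along this chain.

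*Step 2: windows.* Let $r_i=\min_uR(u,i)$. If an optimal bid at $(u,i)$ is at most $m$, then $R(u,i)\ge u_-F(m)/2\ge c$. Otherwise (3) gives $R(u,i)\ge\min\{u_-,\alpha r_{i-1}\}$. By induction $r_i\ge c\alpha^i$, and so $H(u,i)\ge c\alpha^i$ with a smaller $c$.

An optimal bid at $k\ge k_0$ satisfies $H(k-a)\le2R(k)\le C/\sqrt k$. Hence $k-a\ge c\log k-C$. For each $j\ge k_0$ there is therefore $j'\ge j$, depending only on $j$ and the constants, such that a winning chain started above $j'$ must visit $[j,j']$. Call such an interval a *window*, and fix a window $[k_0,k_1]$.

*Step 3: an increase of $\nu$ at a rare bid forces a low bid of comparable mass.* We claim that there is a constant $s_0>0$ with the following property. If $b>k_1$ and $\nu(b-1)\le\nu(b)=s\in(0,s_0]$, then some $a\le k_1$ satisfies $s^2\le\nu(a)\le\sqrt s$.

Let $n$ be the least integer with $G(n+1)\le s/2$. By the bound following (10), $n=o(\log(1/s))$ as $s\to0$. An agent drawn from $\mu$ bids $b$ at a balance at most $n$ with probability at least $s/2$. Condition on this event, and run the winning chain until it enters $[k_0,k_1]$. This takes between $1$ and $n$ steps, and all balances after the first step are below $K$.

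Let $\hat a\le k_1$ be the bid drawn from $\pi$ on entry. Apply (14) at the start, (12) along the way and (13) at the end. This gives
$$u_+s\ge(\alpha/2)^n\,\frac{u_-}{4}\,\mathbb E\nu(\hat a).$$
Choose $a$ with $\mathbb P(\hat a=a)\ge1/(k_1+1)$. Then $\nu(a)\le C(2/\alpha)^ns$. Conversely, the true stationary process bids $a$ in one of the rounds $1,\dots,n$ with probability at least $(s/2)2^{-n}/(k_1+1)$. That probability is at most $n\nu(a)$. Thus $\nu(a)=s^{1+o(1)}$, which proves the claim.

*Step 4: a window in which ties are likely.* Put $\hat\nu(a)=\max_{b\ge a}\nu(b)$. Let $a$ be optimal at a balance in a window $I=[j,j']$. Then
$$\hat\nu(a)\le F(a)\le s^+(I):=C/\sqrt j.$$
For large $j$ this forces $a>k_1$, since $F(k_1)\ge c$.

By (9), once $K$ is large in terms of $j'$, we have $F(j')\ge f$ for some $f=f(j')>0$. By Markov's inequality, the bids in $[j',2\bar k/f]$ have mass at least $f/2$. Since $a\le j'$, it follows that $\hat\nu(a)\ge s^-(I)$ for a positive number $s^-(I)$ that does not depend on the equilibrium.

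Choose $k_1+2$ windows successively, each so far out that $s^+(I)\le s_0$, its optimal bids exceed $k_1$, and the intervals
$$\big[s^-(I)^2,\ \sqrt{s^+(I)}\big]$$
are pairwise disjoint. This list depends only on the constants, so we may take $K$ large enough for all of its windows.

Suppose an optimal bid $a$ in the window $I$ has $\nu(a)<\hat\nu(a)$. A maximizer $b>a$ then satisfies the hypothesis of Step 3, with $s^-(I)\le\nu(b)\le s^+(I)$. So the interval attached to $I$ contains one of $\nu(0),\dots,\nu(k_1)$. This can happen for at most $k_1+1$ windows. In some window $I^*$ on the list, every optimal bid therefore has $\nu(a)=\hat\nu(a)\ge c$. By (13), $\lambda\ge c$ on $I^*$ in every urgency state.

*Step 5: all balances.* From a balance $k<K$ above $I^*$, the winning chain enters $I^*$ within $k$ steps. This gives the stated bound. At the boundedly many balances below $I^*$, (9) gives $\ell(a)\ge c$, so (12) yields $\lambda(u,k)\ge c\,\mathbb E\lambda(u^+,k+D)$. Since $\mathbb P(D\ge1)\ge c$ and $D\le m$, downward induction gives $\lambda\ge c$ there. ∎

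Let $b\ge1$ be optimal at a balance $k\ge k_0$. Then $k-b+D\le k-1$, so (14) and Lemma A.1 give $F(b-1)\ge c(\alpha/2)^k$. Using (9) for $k<k_0$, we obtain a constant $C_2\ge1$ such that
$$\Lambda_{b-1}\le C_2k\quad\text{for every optimal bid }b\ge1\text{ at any balance }k.\tag{15}$$

### A.3 Derivations for Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* The lower bound on $F$ follows from (9). For the upper bound, let $a$ be large with $\Lambda_a$ finite, and put $k=\lfloor\Lambda_a/(2C_2)\rfloor$. By (15), $F(a+1)\le G(2k)$. Since $\Lambda_a/a\to\infty$, (5) with $B=a$ gives $2m\varepsilon(k)\le\exp(-c\Lambda_a/a)$. Now (10) yields
$$\Lambda_{a+1}\ge c_3\Lambda_a^2/a\tag{16}$$
for a constant $c_3\le1$. This also holds if $\Lambda_a=\infty$.

The numbers $y_a=c_3\Lambda_a/(2a)$ therefore satisfy $y_{a+1}\ge y_a^2$ for large $a$. Also $y_{a_0}\ge e$ for a large constant $a_0$. Hence
$$\Lambda_a\ge\exp(2^{a-a_0})\qquad(a\ge a_0),\tag{17}$$
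which proves the lemma. ∎

*Proof of Theorem 4.1.* Put $B=\lceil\beta(k)\rceil+a_0$. By (17), $F(B)\le e^{1-k}$. Thus (5) gives
$$R(u,k)\le e^{-(1-o(1))h(k)}.\tag{18}$$

*(a)* Let $a$ be optimal at $(u,k)$. By (15) and (17), $a\le\beta(k)+C$. Also $F(a)\le2R(u,k)/u_-$, so $\Lambda_a>\sqrt k$ for large $k$. By (9), this forces $\exp(C_12^a)>\sqrt k$, and hence $a\ge\beta(k)-C$.

*(b)* For both $b=B$ and $b=B+1$,
$$0\le J(u,k,b)\le MF(b)+\max_{u'}R(u',k-b)\le e^{-(1-o(1))h(k)}.$$
The second smallest value of $J$ obeys this bound. Since $J\ge0$, so does the gap.

*(c)* We first sharpen Lemma A.1. Run the winning chain from a large balance $k<K$ until the balance is at most $\sqrt k$. By (a), each step lowers the balance by at least $\beta(k)-C$. There are thus at most $(1+o(1))k/\beta(k)$ steps. In (12), each step contributes a factor $\alpha\gamma(a)\ge\alpha(1-o(1))$. At the end, $\lambda\ge c(\alpha/2)^{\sqrt k}$. Therefore
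$$\lambda(u,k)\ge e^{-(1+o(1))h(k)}.\tag{19}$$

Fix $\theta\in(0,1/2)$. Call $k$ *regular* if no $\Lambda_a$ lies in $[(1-\theta)h(k),(1+\theta)h(k)]$. Let $k$ be regular and large in terms of $\theta$, and let $b$ be the least integer with $\Lambda_b>h(k)$. By (9) and (17), $b=\beta(k)+O(1)$.

For $a<b$, we have $J(u,k,a)\ge u_-F(b-1)/2\ge ce^{-(1-\theta)h(k)}$. By (18), this exceeds $R(u,k)$ by at least $e^{-h(k)}$. For $a>b$, (11) and (19) give
$$J(u,k,a)-J(u,k,b)\ge\tfrac12\tilde\lambda(u,k-b-1)-u_+F(b)\ge e^{-(1+o(1))h(k)}-Ce^{-(1+\theta)h(k)}.$$
So $b$ is the unique optimal bid for every $u$, and the gap is at least $e^{-(1+o(1))h(k)}$.

It remains to count the irregular balances in $[\sqrt n,n]$. For large arguments, $\frac12\le\frac{d\log h}{d\log k}\le1$. Each finite $\Lambda_a$ therefore excludes an interval whose endpoints have ratio at most $((1+\theta)/(1-\theta))^2\le1+C\theta$. By (9), only large $a$ are relevant. For these, $\Lambda_{a+1}\ge2\Lambda_a$ by (16), so successive left endpoints at least double. The intervals thus contain at most $C\theta n+O(\log n)$ integers up to $n$. Choosing $\theta$ small and then $n_\eta$ large proves (c). ∎

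### A.4 Derivation for Theorem 4.2, and existence

*Proof of Theorem 4.2.* Replace $u_+$ by $u_++1$ in all constants. Put $n=|\mathcal U|(K+1)^3$ and $\Xi=\{0,\zeta/n,\dots,\zeta\}$. Consider the compact convex set of tuples $(\mu,\rho,\pi,H)$ in which

- $\mu$ is a law of $(u,k)$ with mean balance $\bar k$;
- $\rho$ is a law on $\Xi$;
- $\pi$ is a policy on the states $(u,\xi,k)$ with $\xi\in\Xi$;
- $H$ is a function of $(u,k)$ with values in $[0,M]$.

Drawing $\xi\sim\rho$ independently of $(u,k)\sim\mu$ determines $\nu$ and the law of the post-payment balance $k^-$, both continuously. The function $d\mapsto\mathbb E\min\{K,k^-+D\}$ is continuous, and strictly increasing while its value is below $K$. It is at most $\bar k$ at $d=0$ and at least $\bar k$ at $d=\bar k$. The mean-preserving dividend is therefore unique and continuous in the tuple.

Define $J$ by (3), with immediate urgency $u+\xi$. For each $(u,k)$ and $a<b\le k$, the function
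$$f(\xi)=J(u,\xi,k,a)-J(u,\xi,k,b)$$
is affine with slope $w=\ell(a)-\ell(b)\ge0$. Call $\xi\in\Xi$ *safe* if all of these functions satisfy
$$|f(\xi)|\ge\frac{w\zeta}{2n}.\tag{20}$$
Each inequality fails on an open interval of length at most $\zeta/n$, so it excludes at most one grid point. There are at most $n$ inequalities and $n+1$ grid points. Hence a safe point exists.

Map the tuple to the set of all $(\mu',\rho',\pi',H')$ such that $\mu'$ is the next-period law, $\rho'$ is supported on safe points, $\pi'$ uses only minimizers of $J$, and
$$H'(u,j)=\alpha\,\mathbb E\min_aJ\big(u^+,\xi,\min\{K,j+D\},a\big),\qquad\xi\sim\rho.$$
Note that $0\le H'\le\alpha(u_++M)\le M$. The values of this correspondence are nonempty and convex. Its graph is closed, because (20) is a closed condition. Kakutani's theorem gives a fixed point.

At the fixed point, $H$ solves the Bellman equation, $\pi$ is optimal and $\mu\otimes\rho$ is stationary. This is an SNE of the economy with urgency states $\mathcal U\times\operatorname{supp}\rho$, and all of its noise values are safe. The earlier estimates apply to it, since their constants do not depend on the number of urgency states.

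Take any state with $k\ge1$, and let $a<b$ be its two best bids, in either order of merit. Its gap is $|f(\xi)|$. We have
$$\gamma(b)\ge\gamma(1)\ge\frac{1-F(2)}{2}\ge\frac{2-\bar k}{4}.$$
Moreover $k-b+m<K$. For $k\ge k_0$ this holds because $b\ge m+1$, and for $k<k_0$ because $K$ is large. Lemma A.1 for balances up to $\sqrt K$ and (19) for the others give $\tilde\lambda(k-b)\ge e^{-(1+o(1))h(K)}$. Finally, (11) and (20) give
$$\gamma(b)\tilde\lambda(k-b)\le|f(\xi)|+u_+w\le(1+2nu_+/\zeta)\,|f(\xi)|.$$
Since $n=e^{o(h(K))}$, we obtain $\delta\ge e^{-(1+o(1))h(K)}$. Theorem 4.1(b) gives the matching upper bound. ∎

**Existence.** The same fixed-point argument, with $\Xi=\{0\}$ and no safety requirement, gives an SNE of the unperturbed economy for every finite $K>\bar k$. As $K\to\infty$, pass to a subsequence along which $\mu,\pi,d,H$ converge pointwise. The uniform bound $G(k)\le e^{-ck\log k}$ ensures that the mean balance, $\nu$ and $\bar p$ converge, that the overflow vanishes, and that stationarity passes to the limit. Each Bellman equation has finitely many terms and passes to the limit as well. The limit is an SNE for $K=\infty$.

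### A.5 Derivations for Theorem 5.1 and Corollary 5.1

*Proof of Theorem 5.1.* By (5) and (18), $\varepsilon(\lfloor k/2\rfloor)\le e^{-ch(k)}$. Then (10) gives $G(k)\le e^{-ck^2/\beta(k)}$.

For the lower bound, let $a$ be the largest integer with $\Lambda_a\le C_2k$. By (15), $F(a+2)\le G(k)$. Applying (6) with $n=k$ at $a$ and at $a+1$ gives
$$G(k)+kF(a+1)\ge e^{-Ck^2},\qquad(k+1)G(k)\ge\big(cF(a+1)\big)^k.$$
By the first inequality, $G(k)$ or $F(a+1)$ is at least $e^{-C'k^2}$. Using the second inequality in the latter case, we get $G(k)\ge e^{-C''k^3}$ in both.

Now let $K=\infty$. Every $\Lambda_a$ is finite by (9), and $a=\Lambda_a^{o(1)}$ by (17). At $k=\lceil\Lambda_a/C_2\rceil$, (15) gives $G(k)\ge F(a+1)$. So (8) yields
$$-\log G(k)\le C(a+1)\Lambda_a^2=k^{2+o(1)}.$$
For large $a$, the premise of (7) holds by (16), and hence $\varepsilon(n_a)\le F(a+1)$. At $k=2n_a$, (10) and (16) yield
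$$-\log G(k)\ge c\,n_a\Lambda_{a+1}\ge c\Lambda_a^3=k^{3-o(1)}.$$
Together with the two general bounds, these subsequences give the stated limits. ∎

*Proof of Corollary 5.1.* By Lemma 4.1, the choice $B_T=\lceil\log_2\log\log T\rceil+C$ gives $F(B_T)\le T^{-2}$ for a suitable integer $C$. A union bound proves (a).

If $a>B_T$ is optimal at $(u,k)$, then
$$J(u,k,B_T)\le MF(B_T)+\gamma(a)H(u,k-a)\le MT^{-2}+R(u,k).$$
The truncated policy thus has Bellman error at most $MT^{-2}$ at every state. Its loss in value is at most $MT^{-2}/(1-\alpha)\le1/T$, which proves (b).

By Theorem 4.1(a), all bids of $\pi$ at balances $k\ge\sqrt K$ are at least $\beta(K)-C$. At each such state, the Wasserstein distance to $\hat\pi$ is at least $\beta(K)-B_T-C$. These states form a fraction $1-O(K^{-1/2})$ of all states, and averaging proves (c). ∎
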